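# The Minimax Risk under Huber Contamination Is a Modulus of Continuity over Finitely Many Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gao and Ren asked for a general rule for the minimax risk in Huber's $\epsilon$-contamination model. They treated total variation loss and left other losses open. We give a rule for every metric loss, with no convexity or smoothness assumption on the model. It holds when $\epsilon\ge n^{-o(1)}$ and one observation carries $n^{o(1)}$ nats of information. Within a factor of four, the risk is the modulus of continuity obtained by computing total variation over the best family of $\exp(n^{1\pm o(1)})$ events. Thus any robust estimator can be replaced by a minimum distance estimator that uses $n^{1+o(1)}$ observations. Robust risks then depend only on the total variation geometry of mixtures, and over symmetric convex classes robust testing is as hard as density estimation. The main step is a general construction of least favorable contaminations from a condition on single events.

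## 1 Introduction

In Huber's model [14], we observe $n$ independent draws from
$$(1-\epsilon)P_\theta+\epsilon Q,$$
where $\theta\in\Theta$, $\epsilon<1/2$ and $Q$ is arbitrary. For a pseudometric $L$ on $\Theta$, define the minimax risk
$$R_n(\epsilon)=\inf\Big\{r:\ \sup_{\theta,Q}\mathbb P\{L(\hat\theta,\theta)>r\}\le 1/3\ \text{ for some }\hat\theta\Big\}.$$
This covers estimation in any norm, estimation of nonlinear functionals, and tests between composite hypotheses.

Chen, Gao and Ren [7] bounded the risk by metric entropy when $L$ is total variation. They asked how to construct optimal estimators for other, "non-intrinsic", losses. Their general lower bound [8] is the larger of $R_n(0)$ and the modulus of continuity
$$\sup\{L(\theta,\theta'):\mathsf{TV}(P_\theta,P_{\theta'})\le\bar\epsilon\},\qquad \bar\epsilon=\frac{\epsilon}{1-\epsilon}.$$
This bound is not the general answer. A Gaussian mean of fixed length in $\mathbb R^d$ can be detected from $O(\sqrt d)$ clean observations. Under a small fixed contamination the hypotheses remain identifiable, yet order $d$ observations are needed [10].

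The modulus compares two distributions on all events, whereas $n$ observations can check only about $e^n$ events. We therefore define the *restricted modulus*
$$\omega_k(\delta)=\inf_{|\mathcal A|\le e^k}\ \sup\Big\{L(\theta,\theta'):\ \max_{A\in\mathcal A}|P_\theta(A)-P_{\theta'}(A)|\le\delta\Big\}.$$
Here $\mathcal A$ ranges over families of events in the sample space of one observation. Our main result, stated precisely in Theorem 3.2, is
$$\tfrac14\,\omega_{n^{1+o(1)}}\big((1-o(1))\bar\epsilon\big)\ \le\ R_n(\epsilon)\ \le\ \omega_{n^{1-o(1)}}\big((1+o(1))\bar\epsilon\big).\tag{1}$$

The upper bound is a minimum distance argument of the kind developed by Yatracos [20], Donoho and Liu [11], Devroye and Lugosi [9], and Zhu, Jiao and Steinhardt [21]. These works show that a small family of discriminating events is sufficient. The contribution here is that such a family is necessary. Collision counts, $U$-statistics and all other procedures can save at most a factor $n^{o(1)}$ in sample size.

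The closest lower bounds concern particular problems, such as Gaussian mean testing [6, 10] and symmetric functionals of discrete distributions [18, 19]. They rely on explicit likelihood calculations or on independence between coordinates. The closest general results compare oblivious with adaptive adversaries [2, 3]. They lose a polynomial in the sample size and give no formula for the risk. Feldman [13] showed that covering numbers like the one behind $\omega_k$ characterize statistical query complexity. By (1), the logarithm of such a number governs the sample complexity of unrestricted procedures under contamination.

Section 2 states the lower bound for testing. Section 3 gives the estimator and the minimax formula. Section 4 contains applications, Section 5 discusses the assumptions, and Section 6 contains the proofs.

We use the following notation. We write $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$ and $Pf=\int f\,dP$. The empirical measure is $P_n$, relative entropy is $\mathsf{KL}$, and mutual information is $I$. On a finite set, measures and multisets are vectors, and $\|\cdot\|_1$ is total mass. The multiset $y+x$ is $y$ with one more point at $x$. We put $\langle f,g\rangle_q=\sum_x f(x)g(x)q(x)$, with norm $\|\cdot\|_q$. A Poisson process with intensity $q$ is denoted $\mathrm{Poi}(q)$. A $c$-thinning keeps each point independently with probability $c$.

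## 2 Robust Testing of Composite Hypotheses

Let $\pi$ be a finitely supported prior on pairs of distributions $(P^0,P^1)$. Let $H_j$ be the set of all $\epsilon$-contaminations of the possible values of $P^j$. A Scheffé test separates a pair by the frequency of one event. The next theorem says that if each event separates only an exponentially small fraction of the pairs, then no test works.

**Theorem 2.1.** *For every $\gamma\in(0,1)$ there are $\rho>0$ and $n_0$ such that the following holds for $n\ge n_0$. Suppose that all values of $P^0$ and $P^1$ satisfy $\int(dP/d\mu)^2d\mu\le\exp(n^\rho)$ for one probability measure $\mu$. Suppose that, for some $0\le\delta\le\bar\epsilon-n^{-\rho}$,*
$$\pi\{P^1(A)-P^0(A)>\delta\}\le\exp(-n^{1+\gamma})\quad\text{for every event }A.\tag{2}$$
*Then every test $\phi$ based on $n$ observations satisfies*
$$\sup_{P\in H_0}P^n\phi+\sup_{P\in H_1}P^n(1-\phi)\ge 0.9 .$$

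The proof joins a contamination of $P^0$ to a contamination of $P^1$ by a random path. The law of the sample is constant along the path if the velocity has posterior mean zero. We would like to subtract from the velocity the part that the sample predicts. Two difficulties arise. The contamination may not depend on the clean observations, and any correction reveals new information.

Lemma 6.1 gives a correction that is insensitive to each observation and leaves a velocity with a sub-Gaussian posterior. Lemma 6.2 replaces it by a correction that depends only on a small subsample, which we then count among the outliers. Sub-Gaussianity survives this replacement, so the newly revealed information predicts very little. Each round gains a power of $n$, and a bounded number of rounds suffices.

Several ingredients are borrowed. Lemma 6.1 uses the competitive optimality of log-optimal portfolios [1]. Lemma 6.2 uses Gaussian noise as in differential privacy [12], and has an aim similar to presampling in cryptography [17]. The last step is moment matching for Poisson mixtures, as in [18, 19].

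## 3 Upper Bounds and the Minimax Formula

Let $\mathcal F$ be a finite family of $[0,1]$-valued functions, for example indicators of events. For $\tau>0$, define
$$\hat\epsilon(\theta)=\min\big\{e\in[0,1]:\ P_nf\ge(1-e)P_\theta f-\tau\ \text{ for all }f\in\mathcal F\cup(1-\mathcal F)\big\}.$$
Let $\hat\theta$ minimize $\hat\epsilon$ up to an additive $\tau$. Once $\mathcal F$ is chosen, the estimator does not use $\epsilon$.

**Theorem 3.1.** *For every $\theta$ and $Q$, with probability at least $1-2|\mathcal F|e^{-2n\tau^2}$,*
$$\max_{f\in\mathcal F}|P_{\hat\theta}f-P_\theta f|\le\bar\epsilon+6\tau .$$

Let $\mathcal M_n$ be the least number of sets of total variation diameter at most $1/n$ that cover the model.

**Theorem 3.2.** *For every $\gamma\in(0,1)$ there are $\rho\in(0,\gamma/4]$ and $n_0$ such that the following holds. Let $n\ge n_0$ and $n^{-\rho}\le\epsilon<1/2$. Suppose that, for some probability measure $\mu$,*
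$$\sup_\theta\int\Big(\frac{dP_\theta}{d\mu}\Big)^2d\mu\le\exp(n^\rho),\qquad \mathcal M_n\le\exp(e^n).\tag{3}$$
*Then, for every pseudometric $L$,*
$$\tfrac14\,\omega_{n^{1+\gamma}}(\bar\epsilon-n^{-\rho})\ \le\ R_n(\epsilon)\ \le\ \omega_{n^{1-\gamma}}(\bar\epsilon+n^{-\rho}).$$

The constants depend only on $\gamma$, so the model and the loss may change with $n$. Condition (3) holds for every model on a sample space with at most $\exp(n^\rho)$ points. The integral in (3) is also bounded, independently of the dimension, in all the examples of [7]: bounded densities, Gaussian regression with bounded signal-to-noise ratio, and white noise with drift bounded in $L_2$.

The formula yields a comparison theorem for experiments.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, let $\{P'_\theta\}$ be another dominated model, with risk $R'$. Suppose that*
$$\mathsf{TV}\Big(\int P_\theta\,d\pi_0,\int P_\theta\,d\pi_1\Big)\le\mathsf{TV}\Big(\int P'_\theta\,d\pi_0,\int P'_\theta\,d\pi_1\Big)$$
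*for all finitely supported priors $\pi_0,\pi_1$. Then $R'_{n'}(\epsilon')\le4R_n(\epsilon)$ for every pseudometric $L$, whenever $n'\ge n^{1+2\gamma}$ and $\epsilon'/(1-\epsilon')\le\bar\epsilon-2n^{-\rho}$.*

This makes precise the view in [7] that total variation is intrinsic to Huber's model.

**Remark 3.1.** The proof of Theorem 3.1 needs concentration only for the clean observations. The estimator therefore also tolerates outliers that are chosen after the clean data have been seen.

## 4 Applications

### 4.1 Goodness of Fit for Densities

Without contamination, testing a density is usually much easier than estimating it. Contamination removes this advantage for every symmetric convex class.

**Corollary 4.1.** *Let $\mathcal P$ be convex and symmetric about $P_0$. Assume the conditions of Theorem 3.2 and $\epsilon\ge3n^{-\rho}$. Suppose a test with $n$ observations distinguishes $P_0$ from $\{P\in\mathcal P:\mathsf{TV}(P,P_0)>r\}$ under $\epsilon$-contamination, with both errors at most $1/3$. Then some estimator with $\lceil n^{1+2\gamma}\rceil$ observations has total variation error at most $2r$ with probability $1-e^{-n}$, uniformly over $\mathcal P$ and all $\epsilon$-contaminations.*

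### 4.2 Sparse Regression and Trace Regression

Condition (2) can be checked from pairwise correlations, by the usual argument for statistical query bounds [4].

**Lemma 4.1.** *Let $p,p'$ be independent draws from a finitely supported prior $\pi$ on $\mu$-densities with $\int p^2d\mu\le e^B$. Let $\zeta$ be the probability that $\int pp'\,d\mu>1+\delta^2/2$. Then, for every event $A$,*
$$\pi\Big\{\int_A(p-1)\,d\mu>\delta\Big\}\le\frac{\sqrt{2e^B\zeta}}{\delta} .$$

Let $X\sim N(0,I_d)$ and $y=\langle X,\theta\rangle+\sqrt{1-\|\theta\|^2}\,z$, with $z$ independent standard normal. Consider testing $\theta=0$ against $\|\theta\|=1/2$, that is, asking whether the covariates explain any variance. With clean data, $O(\sqrt d)$ observations suffice, even without structure on $\theta$ [15].

**Corollary 4.2.** *Fix $\epsilon\in(0,1/20]$. If $\theta$ is $s$-sparse, put $D=s\log(ed/s)$. If $\theta$ is a $d_1\times d_2$ matrix of rank at most $r\le d_1\wedge d_2$, put $D=r(d_1+d_2)$. As $D\to\infty$, the sample complexity of this test under $\epsilon$-contamination lies between $D^{1-o(1)}$ and $O(D)$.*

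In both cases, order $D$ observations already suffice to estimate all of $\theta$ to constant accuracy.

## 5 Discussion of the Assumptions

None of the three main qualifications in Theorem 3.2 can simply be dropped. In the examples below, $L$ is the zero-one loss of a testing problem.

*Some loss in sample size is necessary.* Test the uniform law on $d$ points against the uniform laws on subsets of size $d/2$, with $\epsilon=0.1$. By Hoeffding's inequality, $\omega_k(\bar\epsilon/2)=1$ for $k\le cd$. However, the distance to uniformity can be estimated to any fixed accuracy from $O(d/\log d)$ observations [18], and this gives a robust test. Hence $n^{1+\gamma}$ cannot be replaced by $o(n\log n)$.

*The information in one observation must be limited.* Test the uniform law on $\mathbb F_q^2$ against the uniform laws on lines. For $\epsilon=0.1$, counting collinear points succeeds with a number of observations that does not grow with $q$. Distinct lines have $\int pp'\,d\mu\le1$. By the argument for Lemma 4.1, one event therefore separates at most $2q/\delta^2$ of the $q^2+q$ lines by more than $\delta$.

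*Very small contamination behaves differently.* Test $N(0,I_d)$ against $N(\theta,I_d)$ with $\|\theta\|=1$, and let $\epsilon=d^{-a}$ with $a<1/7$. Concentration on the sphere gives $\omega_k(\bar\epsilon/2)=1$ for $k\le cd\epsilon^2$. On the other hand, $\tilde O(d\epsilon^3)$ observations suffice [6]. So $\rho$ must tend to zero with $\gamma$.

Consequently, (1) does not determine exact rates when $\epsilon$ is a fixed negative power of $n$. That problem remains open for general models. We also make no claim about the cost of finding the family $\mathcal A$ or computing the estimator.

## 6 Proofs

Sections 6.1–6.3 prove Theorem 2.1, and Section 6.4 proves the remaining results. In Sections 6.1 and 6.2 the sample space $\mathcal X$ is finite. No bound depends on its size.

We use the standard inequalities
$$\sum\frac{(P-Q)^2}{P+Q}\le2\,\mathsf{KL}(P\|Q),\qquad \mathbb E_P\Big(\log\frac{P}{Q}\Big)_+\le\mathsf{KL}(P\|Q)+1.\tag{4}$$
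If $Z$ is a standard Gaussian vector and $\|v(T)\|\le1$, the Donsker–Varadhan inequality gives
$$\mathbb E\|\mathbb E[Z\mid T]\|^2\le2I(Z;T),\qquad \mathbb E\langle v(T),Z\rangle^2\le4I(Z;T)+2.\tag{5}$$

### 6.1 Two Lemmas on Corrections

Let $w$ range over a countable set. Each $w$ carries a strictly positive measure $q_w$ and a function $h_w$ on $\mathcal X$. Inner products and norms at $w$ are taken with respect to $q_w$. Fix $\lambda>0$. Call a distribution $\pi$ of $w$ *admissible with slack* $a=a(w)\ge0$ if $\mathbb E_\pi a<\infty$ and
$$\mathbb E_\pi\exp(\langle f,h\rangle-\lambda\|f\|^2-a)\le1\quad\text{for all }f\in\mathbb R^{\mathcal X}.$$

**Lemma 6.1.** *To every admissible $\pi$ one can attach functions $r_\pi(w)\in\mathbb R^{\mathcal X}$ such that:*

1. $\mathbb E_\pi\exp(\langle f,h-r_\pi\rangle-2\lambda\|f\|^2)\le1$ *for all $f$;*
2. $\mathbb E_\pi\|r_\pi\|^2\le16\lambda\,\mathbb E_\pi a$;
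3. $\sum_w\sqrt{\pi(w)\pi'(w)}\,\exp\big(\|r_\pi(w)-r_{\pi'}(w)\|^2/(64\lambda)\big)\le1$ *for all admissible $\pi,\pi'$.*

*Proof.* A *strategy* is a family $(\varphi_w,u_w)\in[0,\infty)\times\mathbb R^{\mathcal X}$ such that
$$\sum_w\varphi_w\exp\Big(\langle f,h_w-u_w\rangle+\frac{\|u_w\|^2}{4\lambda}-\lambda\|f\|^2\Big)\le1\quad\text{for all }f.\tag{6}$$
This notion does not involve $\pi$. Three operations produce new strategies.

* *Mixture.* Take the weights $(1-\vartheta)\varphi+\vartheta\varphi'$. At each $w$, average $u_w$ and $u'_w$ in the proportion $(1-\vartheta)\varphi_w:\vartheta\varphi'_w$. Then (6) holds by convexity in $u$.
* *Midpoint.* Take $\big(\sqrt{\varphi\varphi'}\,e^{\|u-u'\|^2/(16\lambda)},\,(u+u')/2\big)$. Each new term in (6) is the geometric mean of the two old terms.
* *Shift.* For $g\in\mathbb R^{\mathcal X}$, take $\big(\varphi\,e^{\langle g,h-2u\rangle-2\lambda\|g\|^2},\,u+2\lambda g\big)$. The new sum at $f$ is the old sum at $f+g$.

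Choose a strategy $(\varphi,u)$ maximizing $\mathbb E_\pi\log(\varphi/\pi)$. The supremum is at least $-\mathbb E_\pi a$, because $(\pi e^{-a},0)$ is a strategy. To see that it is attained, note that (6) at $f=0$ gives $\sum\varphi e^{\|u\|^2/(4\lambda)}\le1$. A maximizing sequence therefore has a subsequence along which every $\varphi_w$ converges, and $u_w$ converges wherever that limit is positive. Fatou's lemma and lower semicontinuity of relative entropy show that the limit is an optimal strategy.

Mix the optimizer with any strategy $(\varphi'',u'')$ and let $\vartheta\downarrow0$. This gives
$$\mathbb E_\pi[\varphi''/\varphi]\le1.\tag{7}$$
Set $r_\pi=2u$. Applying (7) to a shift proves the first claim. By Jensen's inequality,
$$\mathbb E_\pi\frac{\|u\|^2}{4\lambda}\le\mathbb E_\pi\log\frac\pi\varphi\le\mathbb E_\pi a,$$
which is the second claim. For the third, let $\varphi''$ be the weights of the midpoint of the optimizers for $\pi$ and $\pi'$. The sum in the third claim is $\sum\sqrt{\pi\varphi''/\varphi}\,\sqrt{\pi'\varphi''/\varphi'}$. It is at most one by Cauchy–Schwarz and (7). ∎

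**Lemma 6.2.** *For every $p\ge2$ there is $c_p\in(0,1/48]$ with the following property. Let $q>0$, $\kappa q\le t\le q/2$ and $0<c\le c_p\kappa^p$. Let $D\sim\mathrm{Poi}(q)$, and let $D'$ be its $c$-thinning. For a map $r$ into a Euclidean space, put*
$$V=\mathbb E\|r(D)\|^2<\infty,\qquad \Delta=\mathbb E\sum_xq(x)\big(1\wedge\|r(D+x)-r(D)\|\big)^p.$$
*Let $T\sim\mathrm{Poi}(ct)$ and $F\sim\mathrm{Poi}(c(q-t))$ be independent. There are a vector $\sigma(T)$ and an event $G$, determined by $(T,F)$, such that*
$$\mathbb E\|\sigma(T)\|^2\le9V,\qquad\mathbb P(G^c)\le C\sqrt{(1+V)\Delta},$$
*with $C$ universal, and for all $f$ and $y$,*
$$\mathbb E\big[e^{\langle f,\sigma(T)\rangle};\,G,\ T+F=y\big]\le7e^{\|f\|^2}\,\mathbb E\big[e^{\langle f,r(D)\rangle};\,D'=y\big].\tag{8}$$

*Proof.* If $\Delta=0$, then $r$ is constant and we take $\sigma=r$. If $\Delta\ge1$, take $G=\emptyset$ and $\sigma=0$. So assume $0<\Delta<1$.

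**Step 1: construction.** Let $N$ be large. In this proof, $o(1)$ refers to $N\to\infty$. Put $\mathsf q=q/N$ and $\mathsf t=t/N$, and complete both to probability measures by a mass at an empty symbol $*$. Let $X_1,\dots,X_N$ be i.i.d. from $\mathsf q$, and let $D_N$ be the multiset of nonempty values.

The mass function of $D_N$ converges to that of $D$ and is at most $e^{\|q\|_1}$ times it. The same holds if one $X_j$ is omitted. Hence the corresponding versions of $V$ and $\Delta$ converge to $V$ and $\Delta$.

Let $W=r(D_N)+Z$, with $Z$ standard Gaussian. Let $S_1,\dots,S_N$ be independent Bernoulli$(c)$ variables. For $i=1,\dots,N$ in turn, define
$$\mathcal F_i=(W,X_{>i},S_{<i},T_{<i}),\qquad Q_i=\text{the law of }X_i\text{ given }\mathcal F_i.$$
For $x\in\mathcal X$, let $\nu_i(x)$ be $\mathsf t(x)+Q_i(x)-\mathsf q(x)$, clipped to $[\mathsf t(x)/2,\,3\mathsf t(x)/2]$. Put the remaining mass of $\nu_i$ at $*$. If $S_i=1$, draw $T_i$ from $\nu_i$ using fresh randomness. Otherwise set $T_i=*$. Let $T^\circ$ be the multiset of nonempty $T_i$.

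Denote the clipping errors and their total by
$$e_i(x)=\big(|Q_i(x)-\mathsf q(x)|-\mathsf t(x)/2\big)_+,\qquad\xi=c\sum_i\mathbb E\|e_i\|_1.$$

**Step 2: clipping is rare.** We show that $\xi\le\Delta+o(1)$.

Fix $j$ and $x$. Take the equal mixture of the conditional laws of the construction given $X_j=x$ (sign $+$) and given $X_j=*$ (sign $-$). Let $u$ denote the posterior mean of the sign. For $i\le j$, let $\Phi_i=\mathbb E|u|^p$ when we observe $(\mathcal F_i,X_i)$ with $X_j$ omitted.

At $i=1$, the two laws differ by a Gaussian shift. Writing $D_{-j}$ for $D_N$ without $X_j$, we get
$$\Phi_1\le C_p\,\mathbb E\big(1\wedge\|r(D_{-j}+x)-r(D_{-j})\|\big)^p.$$

Suppose a further variable with conditional laws $\nu^\pm$ is observed. Put $\bar\nu=\frac{1+u}2\nu^++\frac{1-u}2\nu^-$. Then $u$ changes by $v=(1-u^2)(\nu^+-\nu^-)/(2\bar\nu)$, which has conditional mean zero. The conditional expected increase of $|u|^p$ is comparable to $|u|^{p-2}\mathbb Ev^2+\mathbb E|v|^p$, with constants depending only on $p$. Moreover,
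$$\mathbb E|v|^k=\Big(\frac{1-u^2}2\Big)^k\chi_k(\nu),\qquad \chi_k(\nu)=\sum\frac{|\nu^+-\nu^-|^k}{\bar\nu^{\,k-1}}.$$

For $i<j$, condition on $\mathcal F_i$ with $X_j$ omitted. We claim that, for $k\ge2$,
$$\chi_k(\nu_i)\le2(6/\kappa)^{k-1}\chi_k(Q_i).\tag{9}$$
At a point of $\mathcal X$, put $d=|Q_i^+-Q_i^-|$ and $d'=|\nu_i^+-\nu_i^-|$, so that $d'\le d\wedge\mathsf t$. If $d'>0$, one of $Q_i^\pm$ is at most $2\mathsf q$, so $\bar Q_i\le2\mathsf q+d$. Hence
$$\frac d{\bar Q_i}\ge\frac{d'}{3\mathsf q}\ge\frac\kappa6\,\frac{d'}{\bar\nu_i}.$$
This bounds the terms at points of $\mathcal X$. For large $N$, the term at $*$ is at most $2^{k-1}(\sum d)^k$. By Jensen's inequality this is at most $2^{k-1}\chi_k(Q_i)$. This proves (9).

Passing from $\Phi_i$ to $\Phi_{i+1}$ hides $X_i$ and, with probability $c$, reveals a draw from $\nu_i$. By (9), the increase is at most $C_pc\kappa^{1-p}$ times the decrease. For small $c_p$ it follows that $\Phi_j\le\Phi_1$.

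Let $\ell_x,\ell_*$ be the densities of $\mathcal F_j$ given $X_j=x$ and $X_j=*$. Let $\ell$ be its unconditional density. Then $Q_j(x)=\mathsf q(x)\ell_x/\ell$ and $\int|\ell-\ell_*|=O(1/N)$. Also, $|\ell_x-\ell_*|>\kappa\ell_*/2$ implies $|u|\ge\kappa/5$. Therefore
$$\mathbb Ee_j(x)\le\mathsf q(x)\int\big(|\ell_x-\ell|-\kappa\ell/2\big)_+\le\mathsf q(x)\big[2(5/\kappa)^p\Phi_j+O(1/N)\big].$$
Summing over $j$ and $x$ gives $\xi\le\Delta+o(1)$ for small $c_p$.

**Step 3: information bounds.** Suppose two laws $\nu,Q$ satisfy $|\nu-\mathsf t|\le(|Q-\mathsf q|+e)\wedge(\mathsf t/2)$ on $\mathcal X$. For large $N$, the $\chi^2$ bound and (4) give
$$\mathsf{KL}(\nu\|\mathsf t)\le2\sum_{\mathcal X}\frac{(\nu-\mathsf t)^2}{\mathsf t}\le\frac{12}\kappa\sum_{\mathcal X}\frac{(Q-\mathsf q)^2}{Q+\mathsf q}+2\|e\|_1\le\frac{24}\kappa\mathsf{KL}(Q\|\mathsf q)+2\|e\|_1.\tag{10}$$

Take the reference law under which $W$, the $X_i$ and the pairs $(S_i,T_i)$ are independent. Under it, $T_i\sim\mathsf t$ when $S_i=1$, and $W,X_i,S_i$ keep their marginal laws. Let $E_i$ be the relative entropy of $(\mathcal F_i,X_i)$ with respect to this law, omitting $X_i$ when $i=N+1$. By the chain rule and (10) with $e=0$,
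$$E_{i+1}=E_i-\mathbb E\,\mathsf{KL}(Q_i\|\mathsf q)+c\,\mathbb E\,\mathsf{KL}(\nu_i\|\mathsf t)\le E_i-c\,\mathbb E\,\mathsf{KL}(\nu_i\|\mathsf t).$$
Since $E_1=I(W;X_1,\dots,X_N)\le V/2+o(1)$, we obtain
$$I(Z;T^\circ)\le c\sum_i\mathbb E\,\mathsf{KL}(\nu_i\|\mathsf t)\le V/2+o(1).\tag{11}$$

Repeat the calculation with $W$ unobserved. Now $Q_i$, $\nu_i$ and $e_i$ are replaced by their conditional averages, and (10) applies with $e$ the averaged error. The initial relative entropy is zero, so the final one is at most $2\xi$. Pinsker's inequality gives
$$\mathsf{TV}(T^\circ,T)\le\sqrt\Delta+o(1).\tag{12}$$

**Step 4: simulation.** Let $X_i'=X_i$ if $S_i=1$, and $X_i'=*$ otherwise. Let $O_i=T_i$, unless $S_i=1$ and $T_i=*$. In that case draw $O_i$ independently, giving mass $\mathsf q(x)-\mathsf t(x)$ to each $x\in\mathcal X$ and the rest to $*$.

Given $\mathcal F_i$, the laws of $O_i$ and $X_i'$ are within $c\|e_i\|_1+O(N^{-2})$ in total variation. The vector $(W,O_{<i},X'_{>i})$ is a function of $\mathcal F_i$ and independent randomness. Replacing one coordinate at a time gives
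$$\mathsf{TV}\big((W,O),(W,X')\big)\le\xi+o(1).$$
The number of independent draws is $cN+o(N)$ in probability. They therefore converge in total variation to an independent copy of $F$. Consequently
$$\mathsf{TV}\big((W,T^\circ+F),\,(r(D)+Z,D')\big)\le\Delta+o(1).\tag{13}$$

**Step 5: conclusion.** Put $\sigma^\circ=\mathbb E[W\mid T^\circ]$. By (5) and (11), $\mathbb E\|\sigma^\circ\|^2\le4V+o(1)$.

Let $g=g(W,T^\circ+F)$ be the density of the second law in (13) with respect to the first, truncated at one. Then $\mathbb E(1-g)\le\Delta+o(1)$, and
$$\mathbb E[g\,e^{\langle f,W\rangle};\,T^\circ+F=y]\le e^{\|f\|^2/2}\,\mathbb E[e^{\langle f,r(D)\rangle};\,D'=y].\tag{14}$$
Put $\bar g=\mathbb E[g\mid T^\circ,F]$ and $b=\mathbb E[(1-g)(W-\sigma^\circ)\mid T^\circ,F]$. Apply Cauchy–Schwarz, and then (5) and (11) in the direction $b/\|b\|$. This gives
$$\mathbb E\|b\|\le\sqrt{\Delta(6V+4)}+o(1).$$
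By Jensen's inequality,
$$\mathbb E[g\,e^{\langle f,W\rangle}\mid T^\circ,F]\ge\bar g\,e^{\langle f,\sigma^\circ-b/\bar g\rangle}.$$

Call a value of $T$ *good* if its probability under the law of $T^\circ$ is at least half its probability under the law of $T$. Set $\sigma=\sigma^\circ$ at good values and $\sigma=0$ elsewhere. Let $G$ be the event that $T$ is good, $\bar g\ge1/2$ and $\|b\|\le1/2$.

For large $N$, the bounds on $\mathbb E\|\sigma\|^2$ and $\mathbb P(G^c)$ follow from the estimates above and (12). The left side of (8) is at most $4e^{\|f\|}$ times the left side of (14). Finally, $4e^{\|f\|+\|f\|^2/2}\le7e^{\|f\|^2}$. ∎

### 6.2 Improving a Path

Fix an integer $K$, and call $0,1/K,\dots,1-1/K$ the *knots*. A *bridge* is a countably valued random state $w$ that determines two objects:

* a finite multiset $U$ of planted points;
* strictly positive intensities $q_s$, $0\le s\le1$, linear in $s$ on each interval $[i/K,(i+1)/K]$.

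Given $w$, the observation at time $s$ is $Y_s=U+\mathrm{Poi}(q_s)$. Put $h_s=\dot q_s/q_s$, using the right derivative. The *size* of the bridge is $S=\|U\|_1+\max_s\|q_s\|_1$.

Fix a strictly positive probability measure $\mu$ and a number $B\ge1$. We use three properties of a bridge.

* It has *ratio* $\Gamma$ if $\max_sq_s\le\Gamma\min_sq_s$ pointwise, for every state.
* It is *$(b,\alpha)$-regular* if $\mathbb E\|U\|_1\le n^b$ and, for every state, $\|q_s\|_1\le n^b$ and $\sum q_s^{1+\alpha}\mu^{-\alpha}\le n^be^B$ at all times, and $\|h_s\|_{q_s}^2\le n^b$ at the knots.
* It is *$(\lambda,J)$-spread* if at each knot there is a random variable $a\ge0$, with $\mathbb Ea\le J$, such that
$$\mathbb E\big[\exp(\langle f,h_s\rangle_{q_s}-\lambda\|f\|_{q_s}^2-a)\,\big|\,Y_s=y\big]\le1\quad\text{for all }f,y.\tag{15}$$

By Jensen's inequality, $a$ can be taken to be a function of $(w,Y_s)$.

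An inequality of the form (15) survives coarsening of the observation. It also survives the addition of a discrete observation $Y'$, provided we add to $a$ the positive part of
$$\log\frac{\mathbb P(w\mid Y_s,Y')}{\mathbb P(w\mid Y_s)}.$$
By (4), this increases $\mathbb Ea$ by at most $I(w;Y'\mid Y_s)+1$. We call this the *side information rule*.

**Lemma 6.3.** *Fix $b\ge2$, $\alpha\in(0,1]$ and $\beta\in(0,1)$. There are $b'\ge b$, $\alpha'\in(0,1]$ and $p\ge2$, depending only on these, such that the following holds for large $n$ and every $K$.*

*Let $B\le n^{\beta/4}$ and $n^{-\beta/4}\le\eta\le1/2$. Consider a $(b,\alpha)$-regular bridge of ratio $\Gamma\in[3,2/\eta]$ that is $(\lambda,J)$-spread, with $1/n\le\lambda\le1$ and $J\le n^b$. Put $c=c_p(\eta^2/2)^p$. Then the state can be extended to that of a new bridge which is $(b',\alpha')$-regular, has ratio $\Gamma/(1-\eta)$, and is $(n^\beta\lambda,\ n^\beta\lambda J+6)$-spread. Its intensities and size satisfy*
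$$\tilde q_s\ge\frac c2(1-\eta)q_s,\qquad\mathbb E\Big(\tilde S-\frac c2S\Big)_+\le\sqrt{c\,\mathbb ES}+18c\sqrt{\lambda J\,\mathbb ES}.\tag{16}$$

*Proof.* Put $\lambda'=n^\beta\lambda$ and $t=\eta\min_sq_s$. Then $\kappa q_s\le t\le q_s/2$ with $\kappa=\eta^2/2$. Put $\ell=C_1(B+\log n)$, where $C_1$ is a large constant. When the knot $s$ is fixed we omit it from the notation.

**Step 1: a stable correction.** Let $\pi_y$ be the posterior of $w$ given $Y=y$, and let $r(w,y)=r_{\pi_y}(w)$ be given by Lemma 6.1. Then $\mathbb E\|r\|_q^2\le16\lambda J$.

Give the triple $(w,y,x)$ the mass $\mathbb P(w,Y=y)\,q(x)$. We bound three exceptional sets of triples.

* By regularity, those with $q(x)>e^\ell\mu(x)$ have mass at most $n^be^{B-\alpha\ell}$.
* The Poisson mass function gives $\mathbb P(w,Y=y)\,q(x)\le(y(x)+1)\,\mathbb P(w,Y=y+x)$. Hence those with $\pi_{y+x}(w)<e^{-2\ell}\pi_y(w)$ have mass at most $e^{-2\ell}\mathbb E\|Y\|_1\le2n^be^{-2\ell}$.
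* On the remaining triples, $q(x)\le e^\ell\mu(x)$ and $\pi_y\le e^\ell\sqrt{\pi_y\pi_{y+x}}$. By the third claim of Lemma 6.1, those among them with $\|r(w,y+x)-r(w,y)\|_q^2>192\lambda\ell$ have mass at most $e^{-\ell}$.

For each $w$, apply Lemma 6.2 to the map $D\mapsto r(w,U+D)/\sqrt{\lambda'}$, with the inner product $\langle\cdot,\cdot\rangle_q$. We have $\mathbb EV\le16J$. For $C_1$ and $p$ large enough,
$$\mathbb E\Delta\le n^b(192\ell n^{-\beta})^{p/2}+n^be^{B-\alpha\ell}+2n^be^{-2\ell}+e^{-\ell}\le n^{-10b}.$$
After rescaling, we obtain $\sigma(w,T)$ and an event $G$ with
$$\mathbb E\|\sigma\|_q^2\le144\lambda J,\qquad\mathbb P(G^c)\le n^{-4b}.$$
The law of $T$ given $w$ does not depend on $s$. We therefore use the same $T$ at every knot.

**Step 2: the corrected velocity.** Let $U'$ be a $c$-thinning of $U$, and put $Y^\circ=U'+T+F$. This has the law of a $c$-thinning of $Y$. Combine (8), applied at $-\sqrt{\lambda'}f$, with the first claim of Lemma 6.1. We get
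$$\mathbb E\big[\mathbb I_G\exp(\langle f,h-\sigma\rangle_q-3\lambda'\|f\|_q^2)\,\big|\,Y^\circ\big]\le7.$$

Whenever $\|\sigma\|_q^2>n^{3b}$, reset $\sigma$ to zero and remove that outcome from $G$. Put
$$a^\circ=\log8+\mathbb I_{G^c}\frac{\|h-\sigma\|_q^2}{12\lambda'}.$$
Then
$$\mathbb E\big[\exp(\langle f,h-\sigma\rangle_q-3\lambda'\|f\|_q^2-a^\circ)\,\big|\,Y^\circ\big]\le1.\tag{17}$$
The resets contribute at most $12n^{-b}$ to $\mathbb Ea^\circ$, by Markov's inequality. The original $G^c$ contributes at most $n^{1-b}$. So $\mathbb Ea^\circ\le3$.

**Step 3: the new bridge.** Put $u_s=\sigma_sq_s$ at the knots, and keep $u_s$ constant until the next knot. Define, pointwise on $\mathcal X$,
$$\bar u=\int_0^1|u_s|\,ds,\qquad g_s=2\bar u-\int_0^su_{s'}\,ds',\qquad\tilde q_s=\frac c2(q_s-t+g_s).$$
Let $\tilde U$ be a $\frac12$-thinning of $U'+T$. The new state is $(w,U',T,\tilde U)$.

Since $\bar u\le g_s\le3\bar u$, the ratio bound and the first part of (16) hold. Given $w$, the number $\|\tilde U\|_1$ has mean $\frac c2(\|U\|_1+\|t\|_1)$ and variance at most $cS$. Also $\mathbb E\|\bar u\|_1\le12\sqrt{\lambda J\,\mathbb ES}$ by Cauchy–Schwarz. This proves the second part of (16).

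For every $s$, we have
$$\sum\frac{g_s^2}{q_s}\le\frac{9\Gamma}K\sum_{\text{knots }s'}\|\sigma_{s'}\|_{q_{s'}}^2.\tag{18}$$
Thus $\sum\tilde q_s^2/q_s$ and $\|\tilde q_s\|_1$ are bounded by a fixed power of $n$. With $\alpha'=\alpha/(2+\alpha)$, Hölder's inequality gives
$$\sum\tilde q^{1+\alpha'}\mu^{-\alpha'}\le\Big(\sum\frac{\tilde q^2}{q}\Big)^{(1+\alpha')/2}\Big(\sum q^{1+\alpha}\mu^{-\alpha}\Big)^{(1-\alpha')/2}.$$
At a knot, $\tilde h\tilde q=\frac c2(h-\sigma)q$ and $\tilde q\ge cq/4$. Hence $\|\tilde h\|_{\tilde q}^2\le4n^{3b}$. The new bridge is therefore regular, with $b'$ and $\alpha'$ independent of $C_1$ and $p$.

**Step 4: the information revealed.** Apply (17) at $cf/2$. Since $3(c/2)^2q\le\tilde q$, we obtain (15) for $(\tilde h,\tilde q,\lambda',a^\circ)$, conditionally on $Y^\circ$.

We now generate the new observation from $Y^\circ$, leaving the law in (17) unchanged. Keep each point of $U'+T$ with probability $1/2$. Keep each point $x$ of $F$ with probability $(1+\vartheta(x))/2$, where $\vartheta=1\wedge\frac g{q-t}$. Let $Y^1$ be the kept points. Let $Y^2$ be an independent Poisson process with intensity $g^+=\frac c2(g-q+t)_+$. Then $Y^1+Y^2$ has the required form $\tilde U+\mathrm{Poi}(\tilde q)$.

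Compare $(Y^1,Y^2)$ with a fair thinning of $Y^\circ$ and an independent $\mathrm{Poi}(\mu)$. This gives
$$I\big((w,U',T);\,Y^1,Y^2\mid Y^\circ\big)\le\mathbb E\sum\frac{g^2}{q-t}+1+\mathbb E\sum g^+\Big(\log\frac{g^+}\mu\Big)_+.$$
Use $(\log z)_+\le\ell+(ze^{-\ell})^{\alpha'}/\alpha'$, the bound $g^+\le\tilde q$, and regularity of $\tilde q$. For large $C_1$, the last sum is at most $\ell\|g^+\|_1+1$. Also $\|g^+\|_1\le\sum g^2/(q-t)$. By (18), the mutual information is at most
$$2+18\cdot144\,(1+\ell)\,\Gamma\lambda J\le2+n^\beta\lambda J.$$
Apply the side information rule to $(Y^1,Y^2)$, and then coarsen the observation to $Y^1+Y^2$. The resulting slack has mean at most $n^\beta\lambda J+6$. ∎

### 6.3 Proof of Theorem 2.1

**Step 1: reduction and parameters.** Choose a finite partition such that each of the finitely many densities is within $n^{-2}$, in $L_1(\mu)$, of its conditional expectation. Both hypotheses of the theorem pass to the partition. Sampling from $\mu$ within cells lifts any construction back to the original space, with total variation error $O(1/n)$. So we may assume that $\mathcal X$ is finite and $\mu>0$.

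Put
$$k=\lceil8/\gamma\rceil,\quad\beta=\frac\gamma{4k+4},\quad m_0=n^{1+\gamma/8},\quad N=n^{1+3\gamma/4},\quad B=n^\rho,\quad\eta=n^{-2\rho}.$$
Starting from $(b,\alpha)=(3,1)$, fix the constants for $k$ successive applications of Lemma 6.3. They depend only on $\gamma$. Then choose $\rho$ sufficiently small in terms of them. Below, $C$ and $o(1)$ depend only on $\gamma$.

**Step 2: the first bridge.** For a prior $\nu$ on the support of $\pi$, let $\bar P^0_\nu,\bar P^1_\nu$ be its barycenters. Choose $\nu$ to maximize
$$N\,\mathsf{KL}(\bar P^0_\nu\|\mu)+N\,\mathsf{KL}(\bar P^1_\nu\|\mu)-\mathsf{KL}(\nu\|\pi),$$
and write $\bar P^j=\bar P^j_\nu$.

Comparison with $\pi$ gives $\mathsf{KL}(\nu\|\pi)\le2NB$. Each event in (2) therefore has $\nu$-probability at most $(2NB+1)/n^{1+\gamma}\le\eta$. Hence $\mathsf{TV}(\bar P^0,\bar P^1)\le\delta+\eta$.

The derivative of the objective at $\nu$ vanishes in the direction of every $\nu'\ll\nu$. Subtracting this derivative from the difference of the two values gives
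$$N\sum_{j=0,1}\mathsf{KL}(\bar P^j_{\nu'}\|\bar P^j)\le\mathsf{KL}(\nu'\|\nu).$$
Put $v=(P^1-\bar P^1)-(P^0-\bar P^0)$ and $\Sigma=P^0+P^1+\bar P^0+\bar P^1+\mu$. By (4) and the inequality of arithmetic and geometric means,
$$\mathbb E_{\nu'}\Big[\sum fv-\frac{\|f\|_\Sigma^2}{2N}\Big]\le\mathsf{KL}(\nu'\|\nu)\quad\text{for all }f\text{ and all }\nu'\ll\nu.$$
The Gibbs variational principle turns this into
$$\mathbb E_\nu\exp\Big(\sum fv-\frac{\|f\|_\Sigma^2}{2N}\Big)\le1.\tag{19}$$

Let the state be $(P^0,P^1)\sim\nu$, with no planted points. Interpolate linearly between
$$q_0=m_0\big[P^0+(\bar P^1-\bar P^0)_++\eta\Sigma\big],\qquad q_1=m_0\big[P^1+(\bar P^0-\bar P^1)_++\eta\Sigma\big].$$
Then $\dot q=m_0v$ and $\eta m_0\Sigma\le q_s\le(1+\eta)m_0\Sigma$. The bridge is $(3,1)$-regular and has ratio $(1+\eta)/\eta$. Its size is deterministic and at most $m_0(1+\delta+6\eta)$.

Comparison with a Poisson process of intensity proportional to $\mu$ gives $I(w;Y_s)\le3m_0(B+4)$. Apply (19) at $m_0f$, note that $m_0/(2N\eta)\le n^{-\gamma/2}$, and use the side information rule. The bridge is $(\lambda_0,J_0)$-spread with
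$$\lambda_0=n^{-\gamma/2},\qquad J_0=16m_0B\le n^2.$$

**Step 3: iteration.** Apply Lemma 6.3 $k$ times. The ratios stay below $2/\eta$. We have $n^\beta\lambda_j\le n^{-\gamma/4}$ throughout, so
$$J_{j+1}\le n^{-\gamma/4}J_j+6,\qquad J_k\le8.$$

Put $m_{j+1}=cm_j/2$, where $c$ is the thinning rate of that round. Since $c\ge n^{-C\rho}$, we have $m_k\ge n^{1+\gamma/10}$. By (16), each round increases $\mathbb E(S/m_j-1-\delta-6\eta)_+$ by at most
$$Cm_{j+1}^{-1/2}+C\sqrt{\lambda_jJ_0/m_j}=O(n^{-\gamma/10})=o(\eta).$$
With probability $1-o(1)$, the final bridge therefore satisfies
$$S\le m_k(1+\delta+7\eta),\qquad q_s\ge m_k(1-k\eta)P^s\quad(s=0,1).\tag{20}$$

**Step 4: the endpoints are close.** Let $\phi$ take values in $[0,1]$. Let $\psi(y)$ be the mean of $\phi$ over a $\frac12$-thinning of $y$, and put $\nabla_x\psi(y)=\psi(y+x)-\psi(y)$.

We use the Fock space identity [16]. For a square-integrable function $\varphi$ of $\mathrm{Poi}(q)$, it states that
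$$\mathbb E\varphi^2=\sum_{j\ge0}\frac1{j!}\|\mathbb E\nabla^j\varphi\|_{q^{\otimes j}}^2.$$
Given the state, the $j$th term for $\psi$ is $2^{-j}$ times the $j$th term for a $[0,1]$-valued function of $\mathrm{Poi}(q_s/2)$. Applying the identity to each $\nabla_x\psi$ gives
$$\mathbb E\|\nabla\psi(Y_s)\|_{q_s}^2\le\max_jj2^{-j}\le1.$$

Take $f=\pm\lambda_k^{-1/2}\nabla\psi(y)$ in (15) and use Jensen's inequality. At every knot,
$$\Big|\frac d{ds}\mathbb E\psi(Y_s)\Big|=\big|\mathbb E\langle\nabla\psi(Y_s),h_s\rangle_{q_s}\big|\le9\sqrt{\lambda_k}=o(1).$$
Between knots, the second derivative is at most $2\mathbb E\|\dot q_s\|_1^2\le n^C$ in absolute value, uniformly in $K$. Choose $K\ge n^{C+1}$. Then the $\frac12$-thinnings of $Y_0$ and $Y_1$ are within $o(1)$ in total variation.

**Step 5: from planted points to i.i.d. outliers.** Put $z=n^{-\gamma/30}$ and $M=\lceil90/\gamma\rceil$. Construct a signed measure $\Lambda$ on $(0,1]$ with an atom of mass $1/\eta$ at $\eta$ and further atoms at $1/M,2/M,\dots,1$, so that
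$$\int u\,d\Lambda=1,\qquad\int u^jd\Lambda=0\quad(2\le j\le M).$$
This is a Vandermonde system, and the further atoms have masses $O(\eta)$. Write $\Lambda=\Lambda_+-\Lambda_-$, and put $H=2\|\Lambda_+\|_1=O(1/\eta)$.

Give each point of $Y_s$ an independent weight $u$, distributed as $\Lambda_+/H$ with the remaining probability $1/2$ at zero. Replace the point by $\mathrm{Poi}(zu)$ copies of itself. This operation factors through $\frac12$-thinning, so the outputs for $s=0$ and $s=1$ are within $o(1)$.

Condition on a state satisfying (20). The Poisson part of $Y_s$ produces clusters of size $i\ge1$ at $x$ at rate
$$\frac{q_s(x)}H\int e^{-zu}\frac{(zu)^i}{i!}\,d\Lambda_+(u).$$
Replace $\Lambda_+$ here by $\Lambda_-$, and add single points at rate $zq_s(x)/H$. The two sets of rates agree to order $M$ in $z$. Their total absolute difference is at most
$$\|q_s\|_1\sum_{j>M}\frac{(2z)^j}{j!}=o(1).$$

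The output is thus within $o(1)$ of a Poisson process with a random intensity $\Xi_s$. This intensity is $zq_s/H$ plus atoms of mass $zu$. The atoms come from the planted points and from the clusters drawn using $\Lambda_-$.

The total mass of $\Xi_s$ has conditional mean at most $(1+C\eta)zS/H$, and its variance is at most its mean. Put $m=zm_k/H\ge n^{1+\gamma/20}$. By (20) and Chebyshev's inequality, with probability $1-o(1)$,
$$\|\Xi_s\|_1\le m(1+\delta+C\eta),\qquad\Xi_s\ge m(1-k\eta)P^s.$$
Now $1+\delta\le(1-\epsilon)^{-1}-n^{-\rho}$ and $\eta=o(n^{-\rho})$. Hence $\Xi_s/\|\Xi_s\|_1\ge(1-\epsilon)P^s$, which means that $\Xi_s/\|\Xi_s\|_1\in H_s$.

With probability $1-o(1)$ the process has at least $n$ points. Choosing $n$ of them at random, in random order, gives an i.i.d. sample from $\Xi_s/\|\Xi_s\|_1$. We have thus found a mixture of $\{P^n:P\in H_0\}$ and a mixture of $\{P^n:P\in H_1\}$ at distance $o(1)$. This proves the theorem. ∎

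### 6.4 Proofs for Sections 3 and 4

*Proof of Theorem 3.1.* By Hoeffding's inequality, with the stated probability every $P_nf$ is within $\tau$ of its mean. Then $\hat\epsilon(\theta)\le\epsilon$, so $\hat\epsilon(\hat\theta)\le\epsilon+\tau$. For $f\in\mathcal F\cup(1-\mathcal F)$, it follows that
$$(1-\epsilon)P_{\hat\theta}f-2\tau\le P_nf\le(1-\epsilon)P_\theta f+\epsilon+\tau.$$
Dividing by $1-\epsilon>1/2$ completes the proof. ∎

*Proof of Theorem 3.2.* Let $\rho_0$ be the exponent of Theorem 2.1 for $\gamma/2$, and put $\rho=(\rho_0/2)\wedge(\gamma/4)$. The upper bound is Theorem 3.1 with $\tau=n^{-\rho}/6$.

For the lower bound, let $r>R_n(\epsilon)$, and let $\hat\theta$ attain radius $r$. Put $\delta=\bar\epsilon-n^{-\rho}$. Call $(\theta,\theta')$ *far* if $L(\theta,\theta')>4r$. Partition the model into $\mathcal M_n$ cells of diameter at most $1/n$. From each ordered pair of cells that contains a far pair, choose one. Let $\mathcal E$ be the set of chosen pairs.

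Take any nonempty $\mathcal E'\subset\mathcal E$. By Cauchy–Schwarz and (3), every $\theta$ satisfies
$$\mu^n\{L(\hat\theta,\theta)\le r\}\ge\tfrac49\exp(-n^{1+\rho}).$$
By averaging, some point $\theta_*$ is within $r$ of the first coordinate of at least this fraction of $\mathcal E'$. Call these pairs $\mathcal E''$. Their second coordinates are more than $3r$ from $\theta_*$.

The test $\mathbb I\{L(\hat\theta,\theta_*)>2r\}$ distinguishes the first coordinates of $\mathcal E''$ from the second under contamination, with total error at most $2/3$. By Theorem 2.1, condition (2) must fail for the uniform prior on $\mathcal E''$, with exponent $\gamma/2$ and margin $\delta+2/n$. So one event separates, by more than $\delta+2/n$, a fraction of $\mathcal E'$ that is at least
$$\zeta=\tfrac49\exp(-n^{1+\rho}-n^{1+\gamma/2}).$$

Choose events greedily. At most $1+2\zeta^{-1}\log\mathcal M_n\le\exp(n^{1+\gamma})$ of them separate all of $\mathcal E$. They then separate every far pair by more than $\delta$. Hence $\omega_{n^{1+\gamma}}(\delta)\le4r$. ∎

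*Proof of Corollary 3.1.* Let $r>R_n(\epsilon)$, and take the family $\mathcal A$ constructed in the preceding proof. For $A\in\mathcal A$, consider the map
$$\sum c_iP'_{\theta_i}\longmapsto\sum c_iP_{\theta_i}(A),\qquad\sum c_i=0.$$
By hypothesis it is well defined and has norm at most $1/2$ for the $L_1$ norm. The Hahn–Banach theorem gives a function $f_A$ with values in $[0,1]$ such that
$$P'_\theta f_A-P'_{\theta'}f_A=P_\theta(A)-P_{\theta'}(A)\quad\text{for all }\theta,\theta'.$$
Apply Theorem 3.1 to these functions with $\tau=n^{-\rho}/6$. ∎

*Proof of Corollary 4.1.* Apply Theorem 3.2 to the testing problem. It gives at most $\exp(n^{1+\gamma})$ events that separate $P_0$ from every alternative by more than $\bar\epsilon-n^{-\rho}$. If $P,P'\in\mathcal P$ and $\mathsf{TV}(P,P')>2r$, then $P_0+(P-P')/2$ is an alternative. Hence the same events separate $P$ from $P'$ by more than $2(\bar\epsilon-n^{-\rho})\ge\bar\epsilon+n^{-\rho}$. Apply Theorem 3.1 with $\tau=n^{-\rho}/6$. ∎

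*Proof of Lemma 4.1.* Let $E$ be the event in question, assume $\pi(E)>0$, and put $\bar p=\mathbb E[p\mid E]$. Then
$$\delta^2\le\int(\bar p-1)^2d\mu\le\frac{\delta^2}2+\frac{e^B\zeta}{\pi(E)^2}.\qquad∎$$

*Proof of Corollary 4.2.* Take $\mu=P_0$. A Gaussian integral gives
$$\int p_\theta p_{\theta'}\,d\mu=(1-\langle\theta,\theta'\rangle)^{-1}.$$
In the sparse case, take $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates. In each block, put a random sign at a random coordinate. In the matrix case, assume $d_1\le d_2$ and fill the first $r$ rows with random signs. In both cases, rescale to norm $1/2$.

By Bennett's inequality, two independent draws satisfy $\mathbb P\{\langle\theta,\theta'\rangle>a\}\le e^{-c_aD}$ for each fixed $a>0$. Lemma 4.1 with $\delta=\bar\epsilon/2$ then verifies (2) for the pairs $(P_0,P_\theta)$, whenever $n^{1+\gamma}\le c_\epsilon D$ and $D$ is large. Since $\gamma$ is arbitrary, Theorem 2.1 gives the lower bound.

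For the upper bound, take a net of $e^{O(D)}$ unit vectors $u$ such that every alternative has $\langle\theta,u\rangle\ge1/4$ for some $u$. Such a net exists by a volume argument in the sparse case and by [5, Lemma 3.1] in the matrix case. For that $u$,
$$P_\theta\{y\langle X,u\rangle>0\}-\tfrac12=\tfrac1\pi\arcsin\langle\theta,u\rangle>0.08>\bar\epsilon.$$
Theorem 3.1 with a small constant $\tau$ gives a test that uses $O(D)$ observations. ∎
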